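# A quadratic sparsity gap for $\ell_1$-penalized covariance estimation with a small ridge and weakly correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaynanova, Booth and Wells showed that $\ell_1$-penalized eigenvalue problems can lack very sparse solutions, and conjectured the same for the penalized covariance likelihood of Bien and Tibshirani. We prove this for global solutions and standardized Gaussian data with few, weak correlations. The dimension $p$ lies between $(1+\delta)n$ and a power of the sample size $n$. If the ridge added to the sample correlation matrix is polynomially small, then with probability tending to one every tuning parameter selects either no edge or at least $cn^2$ edges. This order is optimal when $p$ is proportional to $n$. When $p\ge n^{1+\delta}$, a small constant ridge suffices and the bound improves to $n^{2+c}$. On the same data, an $\ell_1$ constraint recovers the true graph if its correlations exceed a constant multiple of $\sqrt{\log p/n}$.

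## 1 Introduction

The $\ell_1$ penalty is a standard tool for selecting a few parameters out of many, with the tuning parameter expected to control the size of the model. For a convex loss, such as that of Tibshirani (1996), penalizing and constraining the $\ell_1$ norm give the same solutions. For a nonconvex loss the penalty can miss some of them.

Gaynanova et al. (2014) found that in generalized eigenvalue problems the missing solutions can be exactly the sparse ones. They gave a lower bound, depending on the tuning parameter, on the size of a nonzero solution. They conjectured a similar restriction for five other nonconvex methods, and recommended the $\ell_1$ constraint as a remedy.

One of these methods is the covariance graphical lasso of Bien & Tibshirani (2011), which selects a graph of correlated pairs by penalizing the Gaussian likelihood. Lam & Fan (2009) obtained rates for a local solution when $p$ is smaller than $n$, and Wang (2014) developed algorithms. For $p>n$, Bien & Tibshirani (2011) suggest adding a small ridge to the sample covariance matrix; see also Cibinel et al. (2024). Without a ridge, the likelihood is unbounded once the graph has a connected component with more than $n$ vertices (Drton et al. 2019). A tree with $n$ edges is enough for this, so singularity alone suggests a gap of about $n$ edges. We know of no earlier lower bound on the size of the selected graph that holds for all tuning parameters.

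We show that the gap is quadratic. Our results concern global solutions and Gaussian data with few, weak correlations, with $p\ge(1+\delta)n$ and with $p$ and the inverse ridge at most polynomial in $n$ (Assumption 1). With probability tending to one:

1. for a polynomially small ridge, every nonempty selected graph has at least $cn^2$ edges, which is a constant fraction of all pairs when $p$ is proportional to $n$;
2. for $p\ge n^{1+\delta}$ and a ridge below a constant, every such graph has at least $n^{2+c}$ edges;
3. the $\ell_1$ constraint selects the true graph, provided its correlations exceed a constant multiple of $\sqrt{\log p/n}$.

The difficulty lies in the tuning parameters at which the solution is about to become diagonal. There the optimal penalized value is close to zero, so no additive error is affordable. We instead bound the likelihood gained per unit of $\ell_1$ norm, by a quantity that is smaller for matrices of smaller total gain.

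Section 2 sets up the problem, Section 3 gives the lower bound, and Section 4 treats the constraint. Section 5 describes limitations. All proofs are in the Appendix.

## 2 Covariance graphical lasso

Consider $n$ independent observations from $N(0,\Sigma^*)$, where $\Sigma^*$ is a $p\times p$ correlation matrix. Let $X\in\mathbb R^{n\times p}$ be the data matrix with columns $x_i$ scaled to unit length. Put
$$S=X^\top X,\qquad S_\varepsilon=(1-\varepsilon)S+\varepsilon I,\qquad L=\log(1/\varepsilon).$$
The matrix $S_\varepsilon$ is proportional to $S+\frac{\varepsilon}{1-\varepsilon}I$, and the proportionality factor only rescales the solutions and the tuning parameter.

Write $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_{\rm off}=\sum_{i\ne j}|A_{ij}|$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. An *edge* of $\Sigma$ is a pair $i<j$ with $\Sigma_{ij}\neq0$, and $m(\Sigma)$ is the number of edges. The likelihood gain over the identity is
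$$G(\Sigma)=p-\log\det\Sigma-\operatorname{tr}(S_\varepsilon\Sigma^{-1}).$$
The penalized and constrained problems are
$$\Sigma_\lambda\in\arg\max_{\Sigma\succ0}\{G(\Sigma)-\lambda\|\Sigma\|_{\rm off}\},\tag{1}$$
$$\Sigma_\tau\in\arg\max_{\Sigma\succ0}\{G(\Sigma)\}\quad\text{subject to}\quad\|\Sigma\|_{\rm off}\le\tau.\tag{2}$$
Summing over the eigenvalues $\sigma$ of $\Sigma$ gives $G(\Sigma)\le\sum_\sigma(1-\log\sigma-\varepsilon/\sigma)\le pL$. Each summand tends to $-\infty$ as $\sigma\to0$ or $\infty$, so both maxima are attained. The unique best diagonal matrix is $I$, with $G(I)=0$, and the unique stationary point and maximizer of $G$ is $S_\varepsilon$.

**Assumption 1.** *For a fixed $\delta\in(0,1)$,*
$$(1+\delta)n\le p\le n^{1/\delta},\qquad n^{-1/\delta}\le\varepsilon\le e^{-4},$$
$$m(\Sigma^*)\le n^{1/4},\qquad\max_{i\ne j}|\Sigma^*_{ij}|\le\delta^{-1}\sqrt{\log p/n}.$$

This includes independent variables, $\Sigma^*=I$. Constants $c,C>0$ depend only on $\delta$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

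## 3 Lower bound on the number of selected edges

Our main tool is an upper bound on the gain. For $k>0$, define $\Lambda(k)>0$ by
$$\Lambda(k)^2=\log\Big(1+\sqrt{k/n}\Big)+\frac{\log(1+p/n)}{L}+\frac{\log p}{L^{3/2}}.\tag{3}$$

**Proposition 1.** *Under Assumption 1, with high probability every $\Sigma\succ0$ with $G(\Sigma)>0$ satisfies*
$$G(\Sigma)\le\frac{CL^2}{\sqrt n}\,\Lambda\!\left(\frac{G(\Sigma)}L\right)\|\Sigma-I\|_1.$$

Informally, $G(\Sigma)/L$ counts the eigenvalues that have been pushed down to order $\varepsilon$. If this count is small, the first term of (3) is small, and the matrix uses its $\ell_1$ norm inefficiently. A matrix involving nearly all variables does better.

**Proposition 2.** *Let Assumption 1 hold, with $L$ larger than a constant depending on $\delta$. Take $t=1$ or, if $p\ge n^{1+\delta}$, either $t=1$ or $t=\sqrt{\log n}$. With high probability there is $\Sigma\succ0$ such that*
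$$G(\Sigma)\ge cLp,\qquad\|\Sigma\|_{\rm off}\le\frac{Cp\sqrt n}{Lt}.$$

For a small ridge, these two propositions force every nondiagonal solution to have a large gain. A large gain in turn requires many edges.

**Proposition 3.** *Let Assumption 1 hold, and let $m$ be a nonrandom integer with $n\le m\le np/4$. With high probability, for all $\lambda\ge0$, every solution of (1) with at most $m$ edges satisfies*
$$G(\Sigma_\lambda)\le n+\frac{Cm}n\Big(L+\log\frac{p^2}m\Big).$$

Combining the three bounds gives the main result.

**Theorem 1.** *Let Assumption 1 hold. There are $c,\varepsilon_0>0$, depending only on $\delta$, such that with high probability the following hold simultaneously for all $\lambda\ge0$ and all global solutions of (1).*

*(a) If $\varepsilon\le n^{-\delta}$, then $\Sigma_\lambda=I$ or $m(\Sigma_\lambda)\ge cn^2$.*

*(b) If $p\ge n^{1+\delta}$ and $\varepsilon\le\varepsilon_0$, then $\Sigma_\lambda=I$ or $m(\Sigma_\lambda)\ge n^{2+c}$.*

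The theorem covers every data-driven choice of $\lambda$. When $p=O(n)$ there are only $O(n^2)$ pairs, so the order in (a) cannot be improved.

## 4 $\ell_1$ penalty versus $\ell_1$ constraint

Let $r=C_0\sqrt{\log p/n}$, where the absolute constant $C_0$ is chosen so that $\max_{i,j}|S_{ij}-\Sigma^*_{ij}|\le r$ with high probability. Such a constant exists by Bernstein's inequality.

**Theorem 2.** *Let Assumption 1 hold, and suppose $|\Sigma^*_{ij}|\ge5r$ on every edge of $\Sigma^*$. Set*
$$\tau=\sum_{i\neq j}\big((1-\varepsilon)|S_{ij}|-2r\big)_+.$$
*With high probability every global solution of (2) has exactly the edges of $\Sigma^*$.*

*Example:* Let $p=2n$ and $\varepsilon=1/n$, and let $\Sigma^*$ have a single edge with correlation $5r$. Both theorems apply with a small $\delta$. With high probability the constraint selects this edge alone, while the penalty selects either nothing or a constant fraction of all pairs. In particular, $\Sigma_\tau$ does not solve (1) for any $\lambda$. This is a duality gap of the kind described by Gaynanova et al. (2014), and here it decides whether the true model can be selected.

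## 5 Discussion

In the setting of Theorem 1, the conjectured restriction holds for the covariance likelihood, and the proposed remedy works. Nonconvexity alone does not imply such a restriction. Consider the one-component lasso method of Shen & Huang (2008), which is also named in the conjecture. Its loadings are obtained by soft-thresholding the inner products of the data columns with a unit vector. If the longest column is unique, a threshold between the two largest column lengths selects exactly one variable; see Journée et al. (2010).

Our theorems do not cover local solutions or strong correlations. We have not determined the largest admissible $\varepsilon_0$, or the true order of the gap when $p/n\to\infty$. In particular, we do not know whether $n^{2+c}$ can be replaced by $(np)^{1-o(1)}$.

## Appendix

### Preliminaries

Throughout, $n$ is large, $R=S-I$, $\Theta=\Sigma^{-1}$, and $\tilde S$ is the sample covariance matrix before scaling. Let $P_0$ be the law of the data when $\Sigma^*=I$. Under $P_0$ the $x_i$ are independent and uniform on the unit sphere. We use four standard facts.

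**(F1)** With high probability, $\tilde S_{ii}\in[1/2,2]$ for all $i$, $\|\tilde S\|\le Cp/n$, and $\max|R_{ij}|\le C\sqrt{\log p/n}$ (Vershynin 2012). On this event $\|S\|_F$ and $\|\tilde S\|_F$ are at most $Cp/\sqrt n$, and $\|S\|_{\rm off}\le Cp^2/\sqrt n$.

**(F2)** The likelihood ratio of the true law to $P_0$ has second moment
$$\det\big(I-(\Sigma^*-I)^2\big)^{-n/2}\le\exp(n\|\Sigma^*-I\|_F^2)\le\exp(Cn^{1/4}\log p)$$
under $P_0$. By Cauchy–Schwarz, an event of $P_0$-probability at least $1-Ce^{-c\sqrt n}$ holds with high probability.

**(F3)** The product of unit spheres in $\mathbb R^n$ has Ricci curvature at least $n-2$. Hence it satisfies the infimum-convolution inequality (Bobkov et al. 2001): for bounded continuous $F$,
$$\mathbb E_0\exp\Big((n-2)\inf_{X'}\big\{F(X')+\tfrac12\|X-X'\|_F^2\big\}\Big)\le\exp\big((n-2)\mathbb E_0F\big),$$
where $X'$ ranges over matrices with unit columns.

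**(F4)** For $N\le p$ i.i.d. bounded random vectors $y_i$ in a separable Hilbert space,
$$\mathbb E\Big\|\sum_iy_i\otimes y_i\Big\|\le2N\|\mathbb E\,y_1\otimes y_1\|+C\log p\;\mathbb E\max_i\|y_i\|^2.$$
This is the inequality of Rudelson (1999), in the dimension-free form of Vershynin (2012, Theorem 5.48).

Solutions of (1), and of (2) with $\tau>0$, satisfy the KKT condition
$$\Theta S_\varepsilon\Theta-\Theta=\mu Z,\qquad\text{equivalently}\qquad S_\varepsilon-\Sigma=\mu\Sigma Z\Sigma.\tag{4}$$
Here $\mu\ge0$, with $\mu=\lambda$ for (1). The matrix $Z$ is symmetric with zero diagonal, $|Z_{ij}|\le1$, and $Z_{ij}=\operatorname{sign}\Sigma_{ij}$ on edges.

**Lemma 1.** *Condition (4) implies $\|\Sigma-I\|_1\le(3/2+2\mu)\|\Sigma\|_{\rm off}$.*

*Proof.* Let $\ell_i=\sum_{j\ne i}|\Sigma_{ij}|$. The diagonal of (4) reads $1-\Sigma_{ii}=\mu(2\Sigma_{ii}\ell_i+z_i)$ with $|z_i|\le\ell_i^2$. Thus
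$$|\Sigma_{ii}-1|\le\frac{2\mu\ell_i+\mu\ell_i^2}{1+2\mu\ell_i}\le(2\mu+\tfrac12)\ell_i.$$
Sum over $i$. □

**Lemma 2.** *If $M$ is nonrandom, $\|M\|_F\le a$ and $0<s\le n/64$, then*
$$\mathbb E_0\Big(|\operatorname{tr}(RM)|-10a\sqrt{s/n}\Big)_+\le\frac{2ae^{-s}}{\sqrt{ns}}.$$

*Proof.* We may take $M$ symmetric with zero diagonal. Write $x_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian, and let $\kappa=(\mathbb E\|g_1\|)^2\ge n/2$. For $|y|\le1/(4a)$, Jensen's inequality conditional on $X$ gives
$$\mathbb E_0e^{y\kappa\operatorname{tr}(RM)}\le\mathbb Ee^{y\sum M_{ij}g_i^\top g_j}=\det(I-2yM)^{-n/2}\le e^{2ny^2a^2}.$$
So $\xi=\sqrt n\operatorname{tr}(RM)/a$ satisfies $\mathbb E_0e^{v\xi}\le e^{8v^2}$ for $|v|\le\sqrt n/8$. Apply $z_+\le e^{vz}/v$ with $v=\sqrt s$ and $z=|\xi|-10\sqrt s$. □

### Proofs

*Proof of Proposition 1.* Let $K=2^J\in[4L,8L)$, so that $K\ge16$. Define
$$\Sigma^{(g)}=(1-g)\Sigma+gI,\qquad D(\Sigma)=\operatorname{tr}\big((\Sigma^{(1/K)})^{-1}-2I\big)_+.$$
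Let $\beta\in(0,1/2)$ be an absolute constant, chosen in Step 4. Constants in Steps 1–4 are absolute and do not depend on $\beta$. Fix $k\ge n^{-1/2}$ and put
$$N=kn,\qquad\Lambda=\Lambda(k),\qquad\ell=\ell(k)=\frac{\beta^3k\sqrt n}{K\Lambda(k)},$$
$$\mathcal C=\{\Sigma\succ0:\ \|\Sigma-I\|_1\le\ell,\ D(\Sigma)\le Kk\}.$$
The set $\mathcal C$ is nonrandom and contains $I$. It is convex because $D$ is the trace of a convex function. For $A\succ0$ write $\|M\|_A=\|A^{-1/2}MA^{-1/2}\|_F$.

**Step 1: a weighted net.** This step is a weighted form of Maurey's empirical method (Carl 1985). Let $A=\bar\Sigma^{(g)}$ with $\bar\Sigma\in\mathcal C$ and $1/K\le g\le1$. Put $b=1/(gK)$ and $\theta_i=(A^{-1})_{ii}$. Then $\theta_i\le bK$ and
$$\sum_i(\theta_i-2)_+\le\operatorname{tr}(A^{-1}-2I)_+\le D(\bar\Sigma)\le Kk.$$
Define
$$\pi_i=\frac{(\theta_i-2)_+}{2Kk}+\frac1{2p},\qquad\omega_{ij}=\frac{\theta_i\theta_j}{K^2},\qquad s_{ij}=\log\Big(1+\frac1{N\pi_i\pi_j}\Big).$$
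We have $\sum_i\pi_i\le1$, $\omega_{ij}\le b^2$ and $s_{ij}\le\log(1+4p^2)$. We claim that
$$\omega_{ij}s_{ij}\le C\sqrt b\,\Lambda^2.\tag{5}$$
To see this, use $w\log(1+y/w)\le2\sqrt w\log(1+\sqrt y)$ for $0<w\le1$, and distinguish three cases.

- If $\theta_i,\theta_j>4$, then $\pi_i\pi_j\ge\omega_{ij}/(16k^2)$. So $\omega_{ij}s_{ij}\le2b\log(1+4\sqrt{k/n})$.
- If $\theta_i>4\ge\theta_j$, put $w=\theta_i/K\le b$. Then $\pi_i\pi_j\ge w/(8kp)$ and $\omega_{ij}\le4w/K$. So $\omega_{ij}s_{ij}\le8\sqrt b\,K^{-1}\log(1+\sqrt{8p/n})$. The case with $i,j$ exchanged is the same.
- If $\theta_i,\theta_j\le4$, then $\omega_{ij}\le(b^2)^{1/4}(16/K^2)^{3/4}$. So $\omega_{ij}s_{ij}\le C\sqrt b\,K^{-3/2}\log p$.

Let $0<\eta\le1$. Since $e^{s/\eta}-1\ge(e^s-1)/\eta$, the number of integer matrices $z$ with $\sum s_{ij}|z_{ij}|\le\eta^2N$ is at most
$$e^{\eta N}\prod_{i,j}\sum_{a\in\mathbb Z}e^{-s_{ij}|a|/\eta}\le e^{\eta N}\prod_{i,j}(1+2\eta N\pi_i\pi_j)\le e^{3\eta N}.\tag{6}$$
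Given $\Sigma\in\mathcal C$, round the entries of $\Sigma-I$, independently and without bias, to neighboring multiples $h_{ij}z_{ij}$ of
$$h_{ij}=2\ell s_{ij}/(\eta^2N).\tag{7}$$
Then $\mathbb E\sum s_{ij}|z_{ij}|\le\eta^2N/2$. By (5), the rounding error has expected squared $\|\cdot\|_A$-norm at most
$$\sum_{i,j}\theta_i\theta_jh_{ij}|(\Sigma-I)_{ij}|\le\frac{C\sqrt b\,K^2\ell^2\Lambda^2}{\eta^2N}.$$
By Markov's inequality, some outcome is counted in (6) and has squared error at most three times this bound. Doubling the radius lets us move the centers into $\mathcal C$. Thus $\mathcal C$ contains a $\|\cdot\|_A$-net with at most $e^{3\eta N}$ points and radius
$$Cb^{1/4}K\ell\Lambda/(\eta\sqrt N).\tag{8}$$

**Step 2: adapting the norm.** Put $g_j=2^{-j}$, $b_j=2^j/K$ and $A_0=I$. For $\Sigma\in\mathcal C$ and $j=0,\dots,J-1$, take the net of Step 1 for $A=A_j$, $g=g_j$ and $\eta=\beta b_j^{1/8}$. Let $\Gamma_j$ be a point of this net nearest to $\Sigma$, and set
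$$A_{j+1}=(A_j+\Gamma_j)/2.$$
By convexity of $\mathcal C$, each $A_j$ has the form $\bar\Sigma^{(g_j)}$ required in Step 1. Since $\Sigma^{(g_{j+1})}=(\Sigma^{(g_j)}+\Sigma)/2$ and $A_{j+1}\succeq A_j/2$,
$$\|\Sigma^{(g_{j+1})}-A_{j+1}\|_{A_{j+1}}\le\|\Sigma^{(g_j)}-A_j\|_{A_j}+\|\Sigma-\Gamma_j\|_{A_j}.$$
Now $\Sigma^{(g_0)}=A_0$ and $\sum_{j<J}b_j^{1/8}\le12$. So $A=A_J$ takes at most $e^{36\beta N}$ values, and (8) gives
$$\|\Sigma^{(1/K)}-A\|_A^2\le\frac{CK^2\ell^2\Lambda^2}{\beta^2N}=C\beta^4k.\tag{9}$$

From now on $\pi,\omega,s,h$ refer to this final $A$, with $b=1$ and $\eta=\beta$. Partition $\mathcal C$ according to $A$ and the integers obtained by rounding $(\Sigma-I)_{ij}/h_{ij}$ toward zero. By (6) there are at most $e^{39\beta N}$ cells. Any two members $\Sigma,\Sigma'$ of a cell satisfy
$$|\Sigma_{ij}-\Sigma'_{ij}|\le2h_{ij},\qquad\|\Sigma-\Sigma'\|_1\le2\ell.\tag{10}$$

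**Step 3: the expected supremum over a cell.** Fix a cell and a member $\Sigma'$ of it. For $\Sigma$ in the cell, write $B=\Sigma^{(1/K)}$, $B'=\Sigma'^{(1/K)}$ and $W=A^{-1}$. Since $S\succeq0$ and $B^{-1}\succeq2W-WBW$,
$$-\operatorname{tr}(RB^{-1})\le\operatorname{tr}(B^{-1}-2W+WBW)-\operatorname{tr}\big(R(2W-WB'W)\big)+\operatorname{tr}\big(WRW(B-B')\big).\tag{11}$$

For the first term, let $(\nu,v)$ run over orthonormal eigenpairs of $W^{1/2}BW^{1/2}$. From $B\succeq I/K$ we get $v^\top Wv\le K\nu$. By (9), the term equals
$$\sum\frac{(\nu-1)^2}\nu\,v^\top Wv\le K\|B-A\|_A^2\le C\beta^4Kk.$$

The second term does not depend on $\Sigma$ and has mean zero under $P_0$.

For the third term, let $Y=WRW$. By (10), for any $y>0$ the term is at most
$$2\ell y+2\sum_{i,j}h_{ij}(|Y_{ij}|-y)_+.$$
The columns of $W$ satisfy $\|w_i\|^2\le K\theta_i$, so Lemma 2 applies to $Y_{ij}=w_i^\top Rw_j$ with $a=K^2\sqrt{\omega_{ij}}$ and $s=s_{ij}$. By (5), the choice $y=CK^2\Lambda/\sqrt n$ exceeds every threshold $10a\sqrt{s/n}$. Using (7) and $e^{-s_{ij}}\le N\pi_i\pi_j$, the expectation of the last display is at most
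$$2\ell y+\frac{8\ell K^2}{\beta^2\sqrt n}\sum_{i,j}\sqrt{\omega_{ij}s_{ij}}\,\pi_i\pi_j\le\frac{C\ell K^2\Lambda}{\beta^2\sqrt n}=C\beta Kk.$$

Define $\Phi(\Sigma)=(B^{-1}-I)/(1-1/K)$, and let $F(X)$ be the supremum of $-\operatorname{tr}(R\,\Phi(\Sigma))$ over the cell. The function $F$ is bounded and continuous. Since $\operatorname{tr}R=0$, (11) yields $\mathbb E_0F\le C\beta Kk$.

**Step 4: concentration.** If $u>-1$ is an eigenvalue of $\Theta-I$, the corresponding eigenvalue of $\Phi(\Sigma)$ is $\phi=Ku/(K+u)$. For real $z,z'$ we have $uz^2+K(z-z')^2\ge\phi z'^2$. Apply this to the rows of $X$ and $X'$ in an eigenbasis of $\Sigma$. For every $\Sigma$ in the cell,
$$\operatorname{tr}\big(S(\Theta-I)\big)\ge\operatorname{tr}\Phi(\Sigma)-\inf_{X'}\big\{F(X')+K\|X-X'\|_F^2\big\}.$$
By (F3) applied to $F/(2K)$, the infimum exceeds $\mathbb E_0F+100\beta Kk$ with $P_0$-probability at most $e^{-50\beta k(n-2)}$. Take a union bound over the cells. With $P_0$-probability at least $1-e^{-\beta kn}$, all $\Sigma\in\mathcal C$ satisfy
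$$-G(\Sigma)\ge\sum_u\big[\phi-\log(1+u)+\varepsilon(u-\phi)\big]-C\beta Kk.\tag{12}$$

Note that $u-\phi=u^2/(K+u)\ge0$. We bound the bracket in three ranges.

- For $-1<u\le1$, the derivative of $\phi-\log(1+u)$ has the sign of $u$, so the bracket is nonnegative.
- For $1\le u\le4$ we have $\phi\ge0.8u$ and $\log(1+u)\le0.7u$. For $4\le u\le K$ we have $\phi\ge u/2$ and $\log(1+u)\le0.41u$. In both cases the bracket is at least $\phi/8$.
- For $u\ge K$ we have $\phi\ge2L$, $u-\phi\ge u/2$ and $\log(1+u)-\varepsilon u/2\le L$. The bracket is at least $\phi/2$.

The contribution of $u$ to $D(\Sigma)$ is $((1-1/K)\phi-1)_+$. This is zero for $u\le1$ and at most $\phi$ otherwise. For a small enough $\beta$, (12) therefore gives
$$G(\Sigma)+D(\Sigma)/8\le Kk/20\qquad\text{for all }\Sigma\in\mathcal C.\tag{13}$$

**Step 5: all scales.** The failure probabilities sum to at most $2e^{-\beta\sqrt n}$ over all $k\ge n^{-1/2}$ that are integer powers of two. By (F2), with high probability (13) holds for all these $k$. Let $G=G(\Sigma)>0$.

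Suppose first that $\|\Sigma-I\|_1\ge1/2$. We claim that $\|\Sigma-I\|_1>\ell(G/K)$, which implies the proposition in this case. If the claim fails, then $\ell(G/K)\ge1/2$, and $K\Lambda\ge1$ gives $G/K\ge n^{-1/2}$. Choose the power of two $k$ with
$$k/2<\max\{G,D(\Sigma)\}/K\le k.$$
The function $\ell(\cdot)$ is increasing, so $\Sigma$ belongs to the set $\mathcal C$ for this $k$. But $G+D(\Sigma)/8>Kk/16$, contradicting (13).

Suppose finally that $\|\Sigma-I\|_1<1/2$. The norm $\|\cdot\|_1$ is submultiplicative, so $\|\Theta-I\|_1\le2\|\Sigma-I\|_1$. By (F1),
$$G=-\sum_\sigma(\log\sigma+\sigma^{-1}-1)-(1-\varepsilon)\operatorname{tr}\big(R(\Theta-I)\big)\le C\sqrt{\log p/n}\;\|\Sigma-I\|_1.$$
This suffices because $L^2\Lambda\ge\sqrt{\log p}$. □

*Proof of Proposition 2.* Put an identity block on the at most $2n^{1/4}$ variables that lie on edges of $\Sigma^*$. The gain is additive over diagonal blocks, and removing these variables changes $p$ by a factor $1-o(1)$. We may therefore work under $P_0$.

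For $\varepsilon\le d\le1$ and $0<a\le1$, let $\Sigma^\circ=dI+a(n/p)S$. At least $p-n$ of its eigenvalues equal $d$, and the remaining $n$ have mean $d+a\le2$. Also $\varepsilon\operatorname{tr}(\Sigma^\circ)^{-1}\le p$ and $\operatorname{tr}(S(\Sigma^\circ)^{-1})\le p/a$. Hence
$$\tfrac12\Sigma^\circ\preceq\Sigma\preceq2\Sigma^\circ\quad\Longrightarrow\quad G(\Sigma)\ge(p-n)\log(1/d)-3p-2p/a.\tag{14}$$
If $\log(1/d)\ge cL$, take $a=C/L$ with $C$ large. For large $L$, the right side is then at least $cLp$. For $t=1$, the choice $d=\varepsilon$, $\Sigma=\Sigma^\circ$ and (F1) finish the proof.

Now let $p\ge n^{1+\delta}$ and $t=\sqrt{\log n}$. We threshold $S$ and separate the linear part of the resulting kernel, as is customary for kernel matrices (Cheng & Singer 2013). Let $\zeta=x_1^\top x_2$ and $q=n^{-\delta/8}$, and choose $v$ with $P_0(|\zeta|\ge v)=q$. The density of $\zeta$ is at least $c\sqrt n\,e^{-nz^2}$ for $|z|\le1/2$, so $v\ge c\sqrt{\log n/n}$. Define
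$$\psi(z)=\frac{\operatorname{sign}(z)\mathbf 1\{|z|\ge v\}}{\mathbb E_0\big[|\zeta|\mathbf 1\{|\zeta|\ge v\}\big]},\qquad f(z)=\psi(z)-nz.$$
Then $|\psi|\le1/(vq)$ and $\mathbb E_0|\psi(\zeta)|\le1/v$. Also $\mathbb E_0\zeta f(\zeta)=0$, so $\mathbb E_0f(\zeta)^2\le\mathbb E_0\psi(\zeta)^2\le Cn/q$.

Let $T$ and $T'$ have zero diagonals and off-diagonal entries $\psi(S_{ij})/p$ and $f(S_{ij})/p$. Thus $T=(n/p)R+T'$. The $S_{ij}$, $i<j$, are pairwise independent, so Chebyshev's inequality gives $\|T\|_{\rm off}\le2p/v$ with high probability.

To bound $\|T'\|$, let $\mathcal F$ be the integral operator with kernel $f(x^\top y)$ under the uniform law on the sphere. By the Funk–Hecke formula, it acts as a scalar on the spherical harmonics of each degree. This scalar vanishes in even degrees because $f$ is odd, and in degree one because $\mathbb E_0\zeta f(\zeta)=0$. Every other degree has dimension at least $cn^3$. The squared Hilbert–Schmidt norm of $\mathcal F$ is $\mathbb E_0f(\zeta)^2$, so $\|\mathcal F\|^2\le C/(n^2q)$.

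Averaging over random subsets $V\subseteq\{1,\dots,p\}$ gives $\mathbb E_0\|T'\|\le4\max_V\mathbb E_0\|T'_{V,V^c}\|$. Given $(x_j)_{j\notin V}$, the rows of $T'_{V,V^c}$ are i.i.d. Their second moment matrix is $p^{-2}$ times the $L^2$ Gram matrix of the functions $f_j(x)=f(x^\top x_j)$, $j\notin V$. These functions are i.i.d. with $\mathbb E_0f_j\otimes f_j=\mathcal F^2$. Apply (F4) first to the rows and then to the $f_j$. Since $\mathbb E_0\max R_{ij}^2\le C\log p/n$,
$$\mathbb E_0\|T'_{V,V^c}\|^2\le4\|\mathcal F\|^2+\frac{C\log p}p\,\mathbb E_0\max_{i\ne j}f(S_{ij})^2\le\frac C{n^2q}+\frac{Cn\log^2p}{pq^2}=o(q^2).$$
So $\|T'\|\le q$ with high probability.

Take $d=\max\{\varepsilon,4q\}$ and $\Sigma=dI+aT$. Then $\|\Sigma-\Sigma^\circ\|\le q+n/p\le d/2$, so (14) applies. We have $\log(1/d)\ge cL$ because $L\le\delta^{-1}\log n$. Finally, $\|\Sigma\|_{\rm off}\le2ap/v\le Cp\sqrt n/(Lt)$. □

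*Proof of Proposition 3.* We reduce the claim to a union bound over likelihood ratios, in the manner of Barron & Cover (1991). Work on the event in (F1), and let $\Sigma=\Sigma_\lambda$. Comparison with $S_\varepsilon$ gives $\|\Sigma\|_{\rm off}\le\|S\|_{\rm off}$, and comparison with $I$ gives $\lambda\|\Sigma\|_{\rm off}\le pL$. By Lemma 1, $\|\Sigma\|_1\le Cp^2/\sqrt n$.

Put
$$H(A;M)=\operatorname{tr}M-\log\det A-\operatorname{tr}(MA^{-1}),\qquad\Delta=\sum_\sigma(\log\sigma+\sigma^{-1}-1)\ge0.$$
Then $G(\Sigma)=(1-\varepsilon)H(\Sigma;S)-\varepsilon\Delta$. Let $\gamma=\varepsilon n/(2p)$ and $A=\Sigma+\gamma I$. Since $\sigma^{-1}\le2(\log\sigma+\sigma^{-1})$,
$$H(\Sigma;S)\le H(A;S)+\gamma\operatorname{tr}\Theta\le H(A;S)+2\gamma(\Delta+p).$$
It follows that $G(\Sigma)\le n+H(A;S)_+$.

Choose a set $\mathcal E$ of exactly $m$ pairs containing the edges of $\Sigma$, and let $V$ be its set of endpoints. Let $Q$ be the diagonal part of the principal submatrix $\tilde S_V$, and put $A'=Q^{1/2}A_VQ^{1/2}$. Variables outside $V$ contribute nonpositive terms to $H(A;S)$, and $Q_{ii}-\log Q_{ii}\ge1$. Therefore
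$$H(A;S)\le H(A_V;S_V)\le H(A';\tilde S_V).$$

The matrix $A'$ lies in the nonrandom convex set of symmetric matrices on $V$ with edges in $\mathcal E$, smallest eigenvalue at least $\gamma/2$, and $\|\cdot\|_1$-norm at most $Cp^2/\sqrt n$. This set has between $m$ and $3m$ free coordinates. On it, the gradient of $H(\cdot\,;\tilde S_V)$ has Frobenius norm at most $C\gamma^{-2}p/\sqrt n$.

Partition the set by a grid of cubes of side $\gamma^2\sqrt{m/n}/p$, and fix one point in each nonempty part. Within a part, $H$ varies by at most $Cm/n$. The volume formula for the $\ell_1$ ball bounds the number of parts by $(C\gamma^{-2}(p^2/m)^{3/2})^{3m}$. There are at most $(ep^2/m)^m$ sets $\mathcal E$, and $\log(1/\gamma)\le L+\log(p^2/m)$. So the total number of points is at most $\exp\{Cm(L+\log(p^2/m))\}$.

For each fixed point, $\exp(nH/2)$ is a Gaussian likelihood ratio and has mean one under $P_0$. By Markov's inequality, all points satisfy $H\le C(m/n)(L+\log(p^2/m))$ outside an event of $P_0$-probability $e^{-m}$. Apply (F2). □

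*Proof of Theorem 1.* Work on the events of Propositions 1 and 2. Set $\lambda_1=c_1L^2t/\sqrt n$ with $c_1$ small; for large $n$, $\lambda_1\le1$. Comparison with the matrix of Proposition 2 gives
$$G(\Sigma_\lambda)\ge cLp\qquad\text{for }\lambda\le\lambda_1.\tag{15}$$
If $\lambda>\lambda_1$ and $\Sigma_\lambda\ne I$, then $\Sigma_\lambda$ is not diagonal, and $G(\Sigma_\lambda)\ge\lambda\|\Sigma_\lambda\|_{\rm off}>0$. Lemma 1 gives $\|\Sigma_\lambda-I\|_1\le4G(\Sigma_\lambda)/\lambda_1$. Substituting this into Proposition 1 and cancelling $G(\Sigma_\lambda)$ yields
$$\Lambda\big(G(\Sigma_\lambda)/L\big)^2\ge c_2t^2,\tag{16}$$
where $c_2\in(0,1)$ depends only on $\delta$.

(b) Take $t^2=\log n$. If $\varepsilon_0$ is small enough, the last two terms of (3) sum to at most $(c_2/2)\log n$. By (15) and (16), there is $c_3\in(0,\delta/2)$ such that every $\Sigma_\lambda\ne I$ has $G(\Sigma_\lambda)\ge Ln^{1+2c_3}$. Apply Proposition 3 with $m=\lceil n^{2+c_3}\rceil$. A solution with at most $m$ edges has gain $O(n^{1+c_3}(L+\log n))$, which is smaller.

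(a) Let $\delta'=c_2\delta/4$. If $p\ge n^{1+\delta'}$, apply (b) with $\delta'$ in place of $\delta$. Otherwise take $t=1$. Since $L\ge\delta\log n$, the last two terms of (3) sum to at most $c_2/4+o(1)$. By (15) and (16), every $\Sigma_\lambda\ne I$ has $G(\Sigma_\lambda)\ge c_4Ln$.

Apply Proposition 3 with $m=\lceil c_5n^2\rceil$. For fixed $c_5$ and large $n$ we have $\log(p^2/m)\le L$. So a solution with at most $m$ edges has gain at most $n+Cc_5Ln$. This is less than $c_4Ln$ when $c_5$ is small. □

*Proof of Theorem 2.* Work on the event $\max|S_{ij}-\Sigma^*_{ij}|\le r$. For $i\ne j$, put $b_{ij}=(1-\varepsilon)|S_{ij}|$. Then $b_{ij}\ge3r$ on true edges and $b_{ij}\le r$ elsewhere. If there is no true edge, then $\tau=0$ and $\Sigma_\tau=I$. Otherwise $0<\tau\le Cn^{-1/4}\sqrt{\log p}$, so $\tau L^2\to0$. The constraint is active because $S_\varepsilon$ is infeasible. Write $\Sigma=\Sigma_\tau$.

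We first show that $\Sigma\succeq I/2$. Let $U$ be diagonal with $U_{ii}=\sum_{j\ne i}|\Sigma_{ij}|$. Diagonal dominance gives $\Sigma\preceq\operatorname{diag}(\Sigma)+U\preceq\Sigma+2U$. Since $S\succeq0$ has unit diagonal, $\operatorname{tr}(S\Theta)\ge\operatorname{tr}(\Sigma+2U)^{-1}$. The eigenvalues of $\Sigma+2U$ are $\sigma_i+d_i$, with $d_i\ge0$ and $\sum d_i=2\tau$. Thus
$$0\ge-G(\Sigma)\ge\sum_i\Big[\log\sigma_i+\frac\varepsilon{\sigma_i}+\frac{1-\varepsilon}{\sigma_i+d_i}-1\Big].$$
For large $n$, the bracket is at least:

- $-4d_i$, if $\sigma_i\ge1/2$;
- $\log\sigma_i+(1-2\sqrt\tau)/\sigma_i-1\ge1/4$, if $\sqrt\tau<\sigma_i<1/2$;
- $-L+(1-\varepsilon)/(3\sqrt\tau)\ge1/4$, if $\sigma_i\le\sqrt\tau$.

Since $8\tau<1/4$, no eigenvalue is below $1/2$.

By (4), the positive semidefinite matrices $\Theta S_\varepsilon\Theta$ and $\Theta$ have the same diagonal, which is bounded by $2$. Evaluating (4) on an edge gives $\mu\le4$. By Lemma 1, $\|\Sigma-I\|_1\le10\tau$. Every entry of $\Sigma Z\Sigma-Z$ is therefore at most $\kappa=20\tau+100\tau^2=o(1)$ in absolute value. The second form of (4) now gives
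$$\big(b_{ij}-\mu(1+\kappa)\big)_+\le|\Sigma_{ij}|\le\big(b_{ij}-\mu(1-\kappa)\big)_+\qquad(i\ne j).\tag{17}$$
Sum (17) and compare with $\|\Sigma\|_{\rm off}=\tau=\sum_{i\ne j}(b_{ij}-2r)_+>0$. We obtain $\mu(1-\kappa)\le2r\le\mu(1+\kappa)$, so $\mu=2r(1+o(1))$. By (17), $\Sigma_{ij}\ne0$ exactly on the true edges. □
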